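# How slow is the lattice basis walk on contingency tables?

Claude

*Autonomous unpublished manuscript*

**Abstract.** One can walk on tables with fixed margins by adding random integer combinations of a lattice basis. We study this walk for $n\times n$ tables with all line sums $r$, where $1\le r\le n/(\log n)^4$. The basis consists of the adjacent $2\times2$ moves, the target is hypergeometric, and the coefficients are independent, identically distributed and symmetric. With the best coefficient law, the running time is $\exp\Theta(n/r)$ from almost every start and $\exp\Theta(n\log n)$ from the worst start. The first rate comes from a threshold of bootstrap percolation type. A different lattice basis gives polynomial time.

## 1. Introduction

This paper explains the failure of a natural sampling algorithm. Diaconis and Sturmfels [(1998), Section 2.1, Final Remark (iv)] considered replacing a Markov basis by random combinations of a lattice basis, which is much easier to compute. They tried this on $10\times10$ tables with line sums 2. It took millions of steps where their Markov basis took hundreds, and the law of the coefficients was hard to tune. How slow is this walk with the best tuning, and what makes it slow?

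Let $\mathcal F$ be the set of $n\times n$ tables of nonnegative integers with all row and column sums equal to $r$, and put $N=nr$. The hypergeometric distribution on $\mathcal F$ is $H(x)\propto1/\prod x_{ij}!$. The lattice basis in question consists of the *adjacent moves*
$$V_{ij}=e_{ij}-e_{i+1,j}-e_{i,j+1}+e_{i+1,j+1},\qquad 1\le i,j<n .$$
For $x,y\in\mathcal F$,
$$y-x=\sum h(i,j)V_{ij},\qquad h(i,j)=\sum_{i'\le i,\ j'\le j}(y-x)_{i'j'}. \tag{1.1}$$

As an example, take
$$x=\begin{pmatrix}0&1&0&0\\0&0&0&1\\1&0&0&0\\0&0&1&0\end{pmatrix}.$$
No single adjacent move applies. The usual move on rows $i<i'$ and columns $j<j'$ is a sum of $(i'-i)(j'-j)$ adjacent moves, all of which must be proposed at once. Large sparse tables do admit some short combinations. The issue is whether using these opens up enough new ones to cross the whole space.

**DEFINITION.** Let $\mu$ be a probability on $\{0,1,2,\dots\}$. From $x$, the *lattice walk* draws the $|h(i,j)|$ independently from $\mu$, attaches independent fair signs, and proposes $y=x+\sum h(i,j)V_{ij}$. If $y\ge0$, it moves to $y$ with probability $\min\{1,H(y)/H(x)\}$. Otherwise it stays at $x$. Its *running time* $\tau_\mu(x)$ is the first time that its law is within $1/4$ of $H$ in total variation.

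Throughout, $n$ is large and
$$1\le r\le n/(\log n)^4. \tag{1.2}$$
Estimates are uniform in $r$, and $c,C$ denote positive absolute constants. Let $\mu_0$ be the Poisson law with mean $n^{-2}$.

**THEOREM 1.1.** *Assume (1.2).*

(a) *For all $x$ outside a set of $H$-probability $o(1)$,*
$$e^{cn/r}\le\inf_\mu\tau_\mu(x)\le\tau_{\mu_0}(x)\le e^{Cn/r}.$$

(b) *For the worst start,*
$$e^{cn\log n}\le\inf_\mu\max_x\tau_\mu(x)\le\max_x\tau_{\mu_0}(x)\le e^{Cn\log n}.$$

Thus the logarithm of the typical running time has the order of the number of cells per observation. For fixed $r$ the same holds with the uniform distribution as target, with constants depending on $r$ (Section 6.2).

The two rates reflect two thresholds. Let $\Gamma_A$ be the graph on $\mathcal F$ joining $x$ and $y$ when at most $A$ coefficients in (1.1) are nonzero.

**THEOREM 1.2.** *Assume (1.2).*

(a) *If $A\le cn/(r\log n)$, every component of $\Gamma_A$ has $H$-probability $o(1)$.*

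(b) *If $A\ge Cn/(r\log n)$, one component has $H$-probability $1-o(1)$.*

(c) *$\Gamma_A$ has an isolated vertex if $A\le cn$, and is connected if $A\ge n$.*

Section 2 contains preliminaries and reviews earlier work. Section 3 finds conserved quantities which confine the walk below the first threshold. Section 4 shows that above it a rare cluster of observations can travel through the table and free all the others. The theorems are proved in Section 5. Section 6 treats another basis and another target.

## 2. Stochastic preliminaries

### 2.1. Tables and permutations

Regard a table as a multiset of $N$ points in $\{1,\dots,n\}^2$. A permutation $\sigma\in S_N$ gives the table with points $(\lceil i/r\rceil,\lceil\sigma(i)/r\rceil)$. A uniform $\sigma$ gives the law $H$. Hence $H(x)\ge1/N!$, and for any multiset $S$ of $m\le N$ points,
$$H\{x\supseteq S\}\le\frac{r^{2m}}{N(N-1)\cdots(N-m+1)}\le\Big(\frac{er}{n}\Big)^m. \tag{2.1}$$

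A *swap* exchanges two values of $\sigma$. If the two points occupy cells $(i,j)$ and $(i',j')$, its *area* is $|i-i'|\,|j-j'|$. For the resulting change of table, $h$ is $\pm1$ on a rectangle with that many positions and zero elsewhere.

For a chain $P$ reversible with respect to $H$, write
$$\mathcal E(f)=\sum_{\{x,y\}}H(x)P(x,y)(f(x)-f(y))^2 .$$
Functions on $\mathcal F$ are also regarded as functions on $S_N$.

**LEMMA 2.1.** *For the lattice walk with law $\mu_0$,*
$$\frac1{N!}\sum_{\{\sigma,\sigma'\}}(f(\sigma)-f(\sigma'))^2\le er^2(2n^2)^A\,\mathcal E(f),$$
*where the sum is over swaps of area at most $A$.*

**PROOF.** Suppose such a swap turns $x$ into $y\ne x$. Then $y$ is proposed from $x$ with probability at least $e^{-1}(2n^2)^{-A}$. Each permutation over $x$ has at most $r^2$ swaps leading to $y$, and conversely. So at most $r^2N!\min\{H(x),H(y)\}$ terms lie over $\{x,y\}$. Finally, $H(x)P(x,y)$ is this minimum times the proposal probability. ∎

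### 2.2. Earlier work

Connectivity under single adjacent moves was studied through primary decomposition by Diaconis, Eisenbud and Sturmfels (1998); see also Hoşten and Sullivant (2004). Hara, Aoki and Takemura (2012) revived random combinations of lattice bases and reported good numerical results. Bakenhus and Petrović (2023) give an adaptive sampler of this kind. Kirk, Gvozdanović and Petrović (2025) discuss an example where a lattice basis performs badly.

Windisch (2016) and Stanley and Windisch (2018) prove mixing bounds for a fixed model with growing counts. Simper (2022) analyzes the chain on tables induced by unrestricted swaps. We know of no earlier bounds for the lattice walk as the size of the table grows.

Several of our ideas come from statistical physics. The merging argument in Section 3.3 and the growing square in Section 4.2 follow Aizenman and Lebowitz (1988). Traveling clusters are the relaxation mechanism of the Kob–Andersen model; see Toninelli, Biroli and Fisher (2005). Swaps constrained in both position and value occur in the friends-and-strangers graphs of Defant and Kravitz (2021). The added difficulty here is that a bound on area allows about $\log n$ different aspect ratios, and also moves which are not swaps. The isolated table in Section 5 is modeled on Fibonacci lattices [Zaremba (1966)].

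### 2.3. Convergence from most starts

A spectral gap cannot prove Theorem 1.1(a), since it also controls the worst start. We use entropy instead. Inequality (2.2) is of the type proved by Miclo (1997).

**LEMMA 2.2.** *Let $P$ be reversible with respect to $H$, with $P(x,x)\ge1/e$. Suppose a measure $\nu\le H\times H$ has mass $1-\eta$ and satisfies*
$$\sum_{y,z}\nu(y,z)(f(y)-f(z))^2\le\Lambda\,\mathcal E(f)\qquad\text{for all }f .$$
*Then*
$$\sum_xH(x)\,\|P^T(x,\cdot)-H\|_{TV}\le\Big(\frac{2\Lambda\log N!}{T}\Big)^{1/2}+\eta .$$
*If $\eta=0$, the bound holds for each $x$ separately.*

**PROOF.** Write $\operatorname{Ent}f=E(f\log f)-Ef\log Ef$. Under any probability, $\operatorname{Ent}f\ge\operatorname{Var}\sqrt f$. Therefore
$$\operatorname{Ent}_Hf-\operatorname{Ent}_HPf=\sum_yH(y)\operatorname{Ent}_{P(y,\cdot)}f\ge\frac2e\,\mathcal E(\sqrt f). \tag{2.2}$$
In the last step the variance is written as a sum over pairs, and only pairs containing $y$ are kept.

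Let $f_t=P^t(x,\cdot)/H$. Since $\operatorname{Ent}_Hf_0\le\log N!$, we get $\sum_t\mathcal E(\sqrt{f_t})\le2\log N!$. Put $\nu'=H\times H-\nu$. By the Cauchy–Schwarz inequality,
$$\|P^t(x,\cdot)-H\|_{TV}\le\tfrac12\sum H(y)H(z)|f_t(y)-f_t(z)|\le\big(\Lambda\mathcal E(\sqrt{f_t})\big)^{1/2}+\tfrac12\sum\nu'(y,z)\big(f_t(y)+f_t(z)\big).$$
The last term has mean $\eta$ when $x$ has law $H$. Average over $t<T$, using that the left side is nonincreasing in $t$. ∎

## 3. Conserved quantities

Fix a power of two $B$ with $2^{11}\le B\le n$. A *scale* is a pair $(u,v)$ of powers of two with $u,v\ge\frac12$ and $uv=B$. There are $K=\log_2B+3$ scales. Two lattice points are *$(u,v)$-close* if their rows differ by at most $u$ and their columns by at most $v$. The length of an interval is the difference of its endpoints.

### 3.1. Thin moves

Call $h$ *thin* if, at every scale, each rectangle with side lengths at most $u$ and $v$ contains at most $B/64$ nonzero values of $h$.

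**LEMMA 3.1.** *For every $x\in\mathcal F$ and every $\mu$, the chance that the proposal is nonnegative and $h$ is not thin is at most $n^{-B/200}$.*

**PROOF.** Let $q=1-\mu(0)$. Suppose first that $q\le n^{-1/2}$. At most $n^3$ rectangles need to be checked, each with at most $(u+1)(v+1)\le9B$ positions. So $h$ fails to be thin with probability at most
$$n^32^{9B}q^{B/64}\le n^{-B/200}.$$

Suppose next that $q>n^{-1/2}$. Consider the cells $(i,j)$ with $i,j<n$ both even. By (1.2), at least $n^2/10$ of them are empty in $x$. The changes proposed in these cells are independent, and each is a sum of four independent symmetric variables. Conditioning on three of the four shows that the sum is nonzero with probability at least $q/2$. It is thus negative with probability at least $q/4$. The proposal is nonnegative with probability at most $\exp(-n^{3/2}/40)\le n^{-B/200}$. ∎

**LEMMA 3.2.** *Let two tables differ by a thin $h$. For any lattice rectangle $R$ and any scale, there is a rectangle $R'\supseteq R$ in which the tables have equally many points, with every point of $R'$ being $(u/4,v/4)$-close to a point of $R$.*

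**PROOF.** Extend $R$ by $k\le u/4$ rows and $l\le v/4$ columns on each side. There are more than $B/16$ choices of integers $k,l\ge0$. By (1.1), the difference of the two counts is an alternating sum of $h$ at four corners, where $h=0$ outside its range. Each corner is an injective function of $(k,l)$, so it carries a nonzero value for at most $B/64$ choices. Some choice makes all four values zero. ∎

### 3.2. Blocks

Let $S$ be a multiset of points and fix a scale. List the rows occupied by $S$, and cut the list at each gap larger than $u$. The intervals spanned by the pieces are the *row intervals* of $S$. Define *column intervals* likewise, using $v$. A *block* of $S$ is a product of a row interval and a column interval which contains a point of $S$. When $u=\frac12$ the row intervals are single rows, and when $v=\frac12$ the column intervals are single columns.

A partition of the points of $x$ is *separated* if at no scale is a lattice point in a block of one part $(u,v)$-close to a lattice point in a block of another.

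Given a separated partition, let $\mathcal I$ be the set of tables $y$ that can be divided into pieces $y_S$, one for each part $S$, so that at every scale:

- each point of $y_S$ lies in a block of $S$;
- each block of $S$ contains as many points of $y_S$ as of $S$.

Clearly $x\in\mathcal I$. The two extreme scales show that $y_S$ and $S$ have the same row sums and column sums. Hence
$$|\mathcal I|\le\prod_S|S|!. \tag{3.1}$$

**PROPOSITION 3.3.** *If $y\in\mathcal I$ and $y'\in\mathcal F$ differ by a thin $h$, then $y'\in\mathcal I$.*

**PROOF.** Let $z$ be a point of $y'$. At each scale, Lemma 3.2 with $R=\{z\}$ gives a point $z_u$ of $y$ which is $(u/4,v/4)$-close to $z$. The points $z_u$ and $z_{2u}$ are $(u,v)$-close, so by separation they belong to the same piece. Thus all the $z_u$ belong to one piece $y_S$. Assign $z$ to $y'_S$.

Taking $u=\frac12$ shows that the row of $z$ is occupied by $S$. Taking $v=\frac12$ shows the same for its column. At any scale, let $R$ be the block of $S$ containing $z_u$. Occupied rows outside the row interval of $R$ are at distance more than $u$ from it, and similarly for columns. So $z\in R$.

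Finally, apply Lemma 3.2 to a block $R$. The rectangle $R'$ meets no other block, of any part, at that scale. All points of $y$ and $y'$ lie in blocks of their own parts. So the two counts in $R$ agree. ∎

### 3.3. Random tables have small parts

Join two points of $S$ if they lie in a common block of $S$ at some scale. Call $S$ *linked* if this graph is connected. The next count is the main step in the lower bound.

**LEMMA 3.4.** *If $K\le m\le B$, there are at most $n^2(CBm)^m$ linked multisets of $m$ points.*

**PROOF.** *Profiles.* The *size* of a row interval of length $\ell$ at scale $(u,v)$ is the least $a\in\{1,2,4,\dots\}$ with $\ell\le au$. If $a\ge2$, then $a<2\ell/u$. For $a\ge2$, let $\alpha(u,a)$ be $a$ times the number of row intervals of size $a$ at this scale. Put $\alpha(u,1)=0$. Define sizes $b$ and numbers $\beta(u,b)$ for column intervals in the same way.

A gap $\gamma$ between consecutive occupied rows lies inside a row interval only when $u\ge\gamma$, and $\sum_{u\ge\gamma}\gamma/u\le2$. Therefore
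$$\sum_{u,a}\alpha(u,a)\le4m,\qquad\sum_{u,b}\beta(u,b)\le4m. \tag{3.2}$$
Since $\alpha(u,a)$ is a multiple of $a$, the number of possible $\alpha$ is at most
$$2^{4m}\prod_u\prod_{a\ge2}(1-2^{-a})^{-1}\le2^{4m+K}.$$
So there are at most $2^{10m}$ profiles $(\alpha,\beta)$. Fix one.

*Weights.* The *type* of a block is $s=(u,a,b)$. Put
$$M=\max\{1,\alpha(u,a),\beta(u,b)\},\qquad w(s)=\min\Big\{ab,\frac{M^2}{ab}\Big\},\qquad\varphi(s)=\frac{ab}m+2\log^+\frac{ab}M .$$
Types with $M=1$ have total weight at most $4K$. For fixed $(u,a)$, types with $M=\alpha(u,a)$ have total weight at most $4\alpha(u,a)$, by summing two geometric series in $b$. The same holds for $\beta$. Thus
$$\sum_sw(s)\le36m. \tag{3.3}$$

We claim that for any $m$ or fewer distinct blocks of a multiset with this profile, the types $s_j$ satisfy
$$\sum_j\varphi(s_j)\le76m. \tag{3.4}$$
A block with $ab\le M$ contributes at most 4. A block with $ab>M$ has $a,b\ge2$, and there are at most $\alpha(u,a)\beta(u,b)/(ab)$ blocks of its type. By (3.2), the terms $ab/m$ from these blocks total at most $16m$.

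Their logarithmic terms contribute at most $2M(\log\xi)/\xi\le2M\xi^{-1/2}$ per type, where $\xi=ab/M>1$. For fixed $(u,a)$, summing over the $b$ with $M=\alpha(u,a)$ gives at most $7\alpha(u,a)$. The same holds for $\beta$, so these terms total at most $56m$. This proves (3.4).

*Encoding.* Make a list of the points of $S$, starting from any one, and process the listed points in order. To process a point, take in turn each block through it which still has unlisted points, and append those points in lexicographic order. Since $S$ is linked, every point is eventually listed.

Suppose the $j$th block used has type $s_j$ and adds $k_j\ge1$ points. There are at most $n^2$ choices for the first point and $2^m$ for the sequence $(k_j)$, which sums to $m-1$. The list positions from which the blocks were entered form a nondecreasing sequence, giving at most $4^m$ choices.

Given the point from which a block of type $s$ is entered, its $k$ new points lie among at most $9abB$ known cells. Since $k\le B$, the number of choices for this multiset is at most
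$$\frac{(10abB)^k}{k!}\le(10B)^k\,ab\,m^{k-1}e^{ab/m}=(10Bm)^k\,\frac{w(s)}m\,e^{\varphi(s)} .$$
Multiply over blocks, apply (3.4), and then sum over types using (3.3). Including the choice of profile, the total is at most
$$2^{10m}\,n^2\,8^m\,e^{76m}\,36^m\,(10Bm)^m. \qquad ∎$$

**PROPOSITION 3.5.** *Let $B$ be the largest power of two not exceeding $c_1n/(r\log n)$, where $c_1$ is a sufficiently small absolute constant. With $H$-probability $1-o(1)$, the table $x$ has a separated partition into parts with fewer than $m_0=\lceil2\log_2n\rceil$ points. For this partition, $H(\mathcal I)\le2^{-N}$.*

**PROOF.** Start with singletons, and merge two parts whenever they violate separation. Every part stays linked. Indeed, each block of $S$ or $S'$ lies in a block of $S\cup S'$, and two blocks containing $(u,v)$-close points lie in the same block of $S\cup S'$.

If some final part has at least $m_0$ points, then some part along the way has between $m_0$ and $2m_0$ points. By (1.2), $K\le m_0$ and $2m_0\le B$. Lemma 3.4 and (2.1) bound the probability of this event by
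$$\sum_{m=m_0}^{2m_0}n^2\Big(\frac{CBm\,er}{n}\Big)^m\le\sum_{m\ge m_0}n^24^{-m}\le2n^{-2},$$
provided $c_1$ is small.

Otherwise, (3.1) gives $|\mathcal I|\le m_0^N$. Then (2.1) with $m=N$ gives $H(\mathcal I)\le(em_0r/n)^N\le2^{-N}$. ∎

## 4. Staircases

In this section the points are the pairs $(i,\sigma(i))$. Cut each of the two index sets $\{1,\dots,N\}$ into $g$ consecutive strips. Each point then lies in one of $g^2$ *tiles*. All distances in this section are measured in tiles, in the maximum norm. The *range* of a swap is the distance between its two points.

### 4.1. Sorting with short swaps

To *sort* a set of points is to replace it by the increasing set on the same indices. A *$D$-staircase* is an increasing set whose consecutive points are at distance at most $D$. Its *box* is the smallest rectangle of tiles containing it.

**LEMMA 4.1.** *Let $S$ be a $D$-staircase.*

(a) *If a further point $z$ is within distance $D$ of the box, then $S\cup\{z\}$ can be sorted by swaps of range at most $2D$ among its own points. The result is a $D$-staircase.*

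(b) *Two further points within distance $D$ of the box can be swapped by a sequence of such swaps involving only them and $S$, with $S$ restored at the end.*

**PROOF.** Take indices $i_1<\dots<i_k$ and $j_1<\dots<j_k$. Assume consecutive indices are at most $D$ strips apart, except that one of the two gaps $(i_1,i_2)$ and $(j_{k-1},j_k)$ may be as large as $2D$. We show by induction on $k$ that the *cycle*
$$(i_1,j_k),\ (i_2,j_1),\ \dots,\ (i_k,j_{k-1})$$
can be sorted by swaps of range at most $2D$. The case $k=1$ is trivial. By reflection in the antidiagonal, we may assume that the gap $(i_1,i_2)$ is at most $D$.

1. The last $k-1$ points are sorted. Run the induction backward to turn them into $(i_2,j_{k-1}),(i_3,j_1),\dots,(i_k,j_{k-2})$.
2. Swap $(i_1,j_k)$ with $(i_2,j_{k-1})$, obtaining $(i_1,j_{k-1})$ and $(i_2,j_k)$.
3. The points other than $(i_2,j_k)$ form a cycle of length $k-1$. Its only possible long gap is $(i_1,i_3)$, which is at most $2D$. Sort this cycle.
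4. Now $(i_1,j_1)$ is in place. The other points form a cycle of length $k-1$, whose only possible long gap is $(j_{k-1},j_k)$. Sort this cycle.

For (a), the indices of $S\cup\{z\}$ have no gap larger than $D$. Let $z$ have rank $k$ in the first index and rank $l$ in the second. Transposing if necessary, assume $k\le l$. The points with first ranks $k,\dots,l$ form a cycle, and the rest are in place.

For (b), absorb both points by (a). Absorbing the swapped pair into $S$ gives the same sorted set. Follow the first sequence of swaps and then the reverse of the second. ∎

### 4.2. A traveling staircase

Put $A_1=5000\,n/(r\log n)$ and $m_1=\lceil10(\log n)^3\rceil$. Call $\sigma$ *good* if every swap of $\sigma$, of any area, can be carried out by swaps of area at most $A_1$, passing only through permutations that differ from $\sigma$ in at most $m_1$ places.

**PROPOSITION 4.2.** *A uniform permutation is good with probability at least $1-n^{-6}$.*

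**PROOF.** Generate $\sigma$ from the ranks of $N$ independent uniform points in the unit square. There are at most $n^4$ pairs of sample points. So it suffices to fix a pair and show that its swap can be carried out with probability at least $1-n^{-10}$.

Cut the square into $g^2$ equal tiles, where $g=\lfloor(N\log n)^{1/2}/10\rfloor\le n$. Let $L$ be the power of two in $[(\log n)^3,2(\log n)^3)$. Outside an event of probability $e^{-cN}$, the other $N-2$ points can be coupled to contain two disjoint independent Poisson processes of intensity $N/3$. Color these red and blue. Each color has mean $p=N/(3g^2)\ge33/\log n$ per tile.

Each of the following fails with probability $o(n^{-10})$.

(i) Every strip contains at most $2N/g$ points.

(ii) Every horizontal or vertical run of $L$ tiles contains a red point.

(iii) Every square of side $L/8$ contains at least $L$ blue points.

(iv) Some square $Q_0$ of side $L$ can be grown from a corner tile containing a red point by adding a bordering row and a bordering column of tiles alternately, with a red point in each line added.

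The first three follow from Chernoff and union bounds. A given square satisfies (iv) with probability at least
$$\prod_{j\ge1}(1-e^{-pj})^2\ge\exp\Big(\frac2p\int_0^\infty\log(1-e^{-t})\,dt\Big)\ge e^{-4/p}\ge n^{-1/8}.$$
There are at least $n^{1/2}$ disjoint squares, which gives the bound for (iv).

Assume (i)–(iv). By (i), a swap of range at most 2 has area at most $(7n/g)^2\le A_1$. We use only such swaps.

*Moving a staircase.* Absorb the red points of (iv) one at a time, using Lemma 4.1(a) with $D=1$. This sorts a set $S_{Q_0}$ of fewer than $2L$ red points into a 1-staircase with box $Q_0$.

For every other square $Q$ of side $L$, use (ii) to choose a set $S_Q$ of at most $2L$ red points in $Q$ meeting all its strips. Sorting $S_Q$ would give a 1-staircase with box $Q$. Say that the staircase is *at $Q$* when $S_Q$ is sorted and all other red points are in their original places.

Let $Q'$ be a translate of $Q$ by one tile. With the staircase at $Q$, absorb the points of $S_{Q'}\setminus S_Q$. This sorts $S_Q\cup S_{Q'}$. The same state is reached with the staircase starting at $Q'$. So the staircase can pass from $Q$ to $Q'$, with at most $4L$ red points displaced at any time.

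Now any two points that are not red and are at distance at most $L/2$ can be swapped. Build the staircase at $Q_0$ and move it to a square containing both. Apply Lemma 4.1(b), move the staircase back, and undo its construction.

*Longer swaps.* Let $D\ge L/2$ be a power of two. Consider a swap of two points, not red, with range in $(D,2D]$. Both lie in a square of side $\min\{2D+1,g\}$. Along its diagonal place as many consecutive squares of side $D/4$ as fit. There are at most eight.

In each of these choose a blue point not currently in use. The chosen points form a $(D/2)$-staircase whose box is within distance $D/2$ of every tile of the large square. By Lemma 4.1(b), the swap reduces to swaps of range at most $D$, after which the blue points are restored.

Apply this reduction recursively to the fixed pair. The depth is at most $\log_2g$. So at most $2+8\log_2g<L$ points other than red ones are in use at any time. By (iii), the required blue points are always available in their original places. At most $5L\le m_1$ points are displaced at any time. ∎

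## 5. Running times

**PROOF OF THEOREMS 1.1 AND 1.2.** *Typical starts: lower bounds.* Take $B$ and $x$ as in Proposition 3.5. An $h$ with at most $B/64$ nonzero values is thin. So for $A\le B/64$, Proposition 3.3 puts the component of $x$ in $\Gamma_A$ inside $\mathcal I$. Any component containing no such $x$ lies in the exceptional set of Proposition 3.5. This proves Theorem 1.2(a).

By Lemma 3.1, for every $\mu$ the walk stays in $\mathcal I$ for $n^{B/400}$ steps with probability $1-o(1)$. Since $H(\mathcal I)\le2^{-N}$,
$$\tau_\mu(x)\ge n^{B/400}\ge e^{cn/r}.$$

*Typical starts: upper bounds.* Let $\sigma,\sigma'$ be independent and uniform. Define $\sigma_0=\sigma,\sigma_1,\dots,\sigma_N=\sigma'$ by making, at step $i$, the swap (if one is needed) that gives $\sigma_i(i)=\sigma'(i)$. This construction commutes with relabeling the values, so each $\sigma_i$ is uniform. By Proposition 4.2, the event $G$ that all of them are good has probability $1-o(1)$. On $G$ the two tables lie in the same component of $\Gamma_{A_1}$. This proves Theorem 1.2(b).

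At most $N^{m_1}$ permutations differ from a given one in at most $m_1$ places. On $G$, replace each step by a path from the definition of goodness, and erase loops. The Cauchy–Schwarz inequality gives
$$(f(\sigma)-f(\sigma'))^2\le N^{m_1+1}\sum_{i=0}^{N-1}\ \sum_{\{\rho,\rho'\}}(f(\rho)-f(\rho'))^2 .$$
The inner sum is over all swaps of area at most $A_1$ whose endpoints differ from $\sigma_i$ in at most $m_1$ places. A given swap occurs in it with probability at most $N^{m_1}/N!$. By Lemma 2.1,
$$E\big[(f(\sigma)-f(\sigma'))^2;\,G\big]\le\Lambda\,\mathcal E(f),\qquad\Lambda=er^2N^{2m_1+2}(2n^2)^{A_1}.$$
Here $\log\Lambda=O((\log n)^4+n/r)=O(n/r)$, by (1.2).

Apply Lemma 2.2, with $\nu$ the joint law of the two tables restricted to $G$. After $e^{Cn/r}$ steps, the distance to $H$ averaged over starts is $o(1)$. Markov's inequality completes the proof of Theorem 1.1(a).

*The worst start: lower bounds.* Let $\omega$ be the golden ratio. Let $\kappa(i)$ be the rank of the fractional part of $i\omega$ among those for $1\le i\le n$. Choose a Fibonacci denominator $q\in(n/2,n]$. The first $q$ of these points lie within $1/q$ of distinct multiples of $1/q$, modulo one. So the $n$ points leave no gap longer than $6/n$. Also, $k\omega$ is at distance at least $1/(3k)$ from the integers. Hence
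$$|i-j|\,|\kappa(i)-\kappa(j)|\ge n/18\qquad(i\ne j).$$

Let $x$ be $r$ times the permutation matrix of $\kappa$, and let $B$ be the largest power of two below $n/18$. The partition of $x$ into its occupied cells is separated, and $\mathcal I=\{x\}$. By Proposition 3.3, $x$ is isolated in $\Gamma_{B/64}$. By Lemma 3.1, $\tau_\mu(x)\ge n^{B/400}$ for every $\mu$.

*The worst start: upper bounds.* Swaps of $\sigma(i)$ and $\sigma(i+1)$ have area less than $n$ and generate $S_N$. So $\Gamma_n$ is connected. The Laplacian of their Cayley graph has spectral gap $2-2\cos(\pi/N)\ge N^{-2}$ [Bacher (1994)]. With Lemma 2.1, this gives the hypothesis of Lemma 2.2 for
$$\nu=H\times H,\qquad\Lambda=2er^2N^2(2n^2)^n .$$
The upper bound in Theorem 1.1(b) follows. ∎

## 6. Two variations

### 6.1. Another basis

The *corner moves* $W_{ij}=e_{11}-e_{1j}-e_{i1}+e_{ij}$, for $2\le i,j\le n$, are a second lattice basis [Diaconis and Sturmfels (1998), Remark 3.4]. They have the same number of elements and the same degree as the adjacent moves.

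**PROPOSITION 6.1.** *Assume (1.2). With the corner moves in place of the adjacent moves, $\max_x\tau_{\mu_0}(x)\le Cr^2n^8\log n$.*

**PROOF.** The coefficient of $W_{ij}$ in $y-x$ is $(y-x)_{ij}$. So any swap has at most four nonzero coefficients, each $\pm1$. The proof of Lemma 2.1 now applies to the sum over all swaps, with exponent 4 in place of $A$. The Laplacian of the graph of all transpositions has spectral gap $N$ [Diaconis and Shahshahani (1981)]. Apply Lemma 2.2 with $\eta=0$ and $\Lambda=32ern^7$. ∎

The exponential cost in Theorem 1.1 therefore belongs to the particular basis.

### 6.2. The uniform distribution

If every nonnegative proposal is accepted, the stationary law is the uniform distribution $U$.

**PROPOSITION 6.2.** *For fixed $r$, Theorem 1.1 holds with $U$ in place of $H$, with constants depending on $r$.*

**PROOF.** Let $Z$ count the cells with $x_{ij}\ge2$. Then $U(x)/H(x)\le\prod x_{ij}!\le(r!)^Z$. By (2.1),
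$$E_H\binom Zk\le\frac{(er)^{2k}}{k!}.$$
So $U/H$ has bounded second moment under $H$. Events of $H$-probability $o(1)$ therefore have $U$-probability $o(1)$. Lemma 3.1 and Proposition 3.3 do not involve the acceptance rule, so the lower bounds follow.

Both $U(x)$ and $H(x)$ lie between $1/N!$ and $r^{2N}/N!$. So the two laws, and the two Dirichlet forms, agree within factors $e^{O(n)}$. Multiply each measure $\nu$ of Section 5 by $(U/H)\times(U/H)$. By the second moment bound, its missing mass is still $o(1)$ in the typical case; it is still zero in the worst case. Lemma 2.2 holds for $U$ with the same proof, and gives the upper bounds. ∎

**FINAL REMARKS.** (i) The confinement can be seen in the table itself. At a scale with $u$ and $v$ of order $\sqrt B$, the blocks in Proposition 3.5 have sides $O(\sqrt{n\log n/r})$. From a typical start, with high probability, each table visited in the first $e^{cn/r}$ steps can be matched point by point with the starting table within that distance.

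(ii) Lemma 3.1 is uniform in $\mu$. So the lower bounds persist if $\mu$ is retuned after every step using the past of the walk. They do not cover schemes which give different laws to different coefficients.

(iii) The results are asymptotic, and the constants have not been optimized. We have not determined whether the threshold in Theorem 1.2(a) and (b) has a sharp constant, nor the typical running time for denser tables than (1.2) allows.
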